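\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wstar}{w^{\ast}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\bf Online Inverse Optimization from One Bit per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

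\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
The known algorithms with finite regret for online inverse linear optimization observe the expert's
action. We ask what happens when the learner observes nothing except the answer to one yes-or-no
question about each round. The expected regret can still be bounded uniformly in the horizon, and
the optimal bound is $\Theta(d^{2})$, compared with $\Theta(\sqrt d)$ under full feedback. Our
algorithm is proper, asks only halfspace questions and takes $O(d^{2})$ time per round. It rests on
the observation that the self-normalized metric update of Cai et al.\ has an unbiased one-bit
estimate. The lower bound allows arbitrary adaptive questions, and is proved by an adversary that
keeps a variable metric of its own. We also show that $\Omega(d)$ exact linear measurements per
round are needed to recover the rate $\sqrt d$, and we give a corruption-robust bound and an
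application to convex optimization with one bit per subgradient.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a resident is asked to learn the decision criterion of an attending physician, but is not
cleared to read the charts. She may post a scoring rule on the ward. For each patient the ward's
software recommends the intervention that scores best, the attending makes the actual decision, and
the chart is sealed. A clerk then answers one yes-or-no question about that chart. Can the resident
ensure that her recommendations lose only a finite amount in total?

With open charts this is online inverse linear optimization, and the answer is yes. Cai et al.\
\cite{Cai} achieve total regret $O(d)$ with a simple \emph{proper} learner, one that names an
objective before the available actions are known. Their learner looks at a single vector per round,
the difference between the expert's action and the recommended one. We ask how much of that vector
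is needed. Let $\Ball$ be the Euclidean unit ball of $\R^d$, $d\ge2$.

\smallskip
\noindent\textit{Inverse optimization with one-bit feedback.} An objective $\wstar\in\Ball$ is
hidden. In round $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt
\item the learner announces an objective $\hat w_t\ne0$;
\item an adversary, who knows $\wstar$, $\hat w_t$ and all earlier questions and answers, picks a
      nonempty compact menu $X_t\subseteq\Ball$, along with a recommendation
      $\hat x_t\in\argmax_{x\in X_t}\ip{\hat w_t}{x}$ and an expert action
      $x_t\in\argmax_{x\in X_t}\ip{\wstar}{x}$;
\item the learner, who sees none of these, asks one (measurable) yes-or-no question about the record
      $(X_t,\hat x_t,x_t)$ and is told the answer.
\end{enumerate}
The regret is
\[
  R_T\;:=\;\sum_{t=1}^{T}\ip{\wstar}{x_t-\hat x_t},
\]
a sum of nonnegative terms. The learner may randomize, and we want a bound on $\E R_T$ that does not
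depend on $T$.

It is not clear that one exists. The learner cannot read a vector bit by bit, because the adversary
replaces it after the first bit. It can form an unbiased estimate instead, but gradient descent with
noisy gradients has regret of order $\sqrt T$. The methods with finite regret locate $\wstar$ more
and more precisely, and they do so from cuts that are read more and more precisely.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Method & Feedback per round & Regret & Uniform in $T$ \\
\midrule
Cai et al.\ \cite{Cai} & the vector $x_t-\hat x_t$ & $O(d)$ & yes \\
Gupta et al.\ \cite{Gupta}; Zhou \cite{Zhou} & the vector $x_t-\hat x_t$ & $O(\sqrt d)$ & yes \\
Quantized gradient descent (cf.\ \cite{RATQ,ACMT}) & one bit & $O(\sqrt{dT})$ & no \\
\midrule
\textbf{Theorem~\ref{thm:main}} & one halfspace question & $O(d^{2})$ & yes \\
\textbf{Theorem~\ref{thm:lower}} (lower bound) & any one question & $\Omega(d^{2})$ & \\
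\addlinespace
Theorem~\ref{thm:m} & $m$ linear measurements & $O(d^{2}/m)$ & yes \\
Theorem~\ref{thm:m} (lower bound) & $m$ linear measurements & $\Omega(d^{2}/m^{3/2})$ & \\
\bottomrule
\end{tabular}
\caption{Proper learners on the unit ball. Below the first two rows the regret is in expectation.}
\label{tab:results}
\end{table}

\paragraph{History.} B\"armann, Pokutta and Schneider \cite{BPS} introduced the full-feedback
problem and proved $O(\sqrt T)$. Bounds logarithmic in $T$ followed \cite{BFL,GGKMPS,STBO}. The
first finite bounds polynomial in $d$ were $O(d)$, by Dewasurendra with an improper rule (see
\cite{Cai}) and by Cai et al.\ with a proper and efficient one. Sakaue \cite{SakaueMMW} reached the
optimal order $\sqrt d$. Gupta et al.\ \cite{Gupta} did so with a proper deterministic
polynomial-time algorithm, Zhou \cite{Zhou} reduced the cost to $O(d^{2})$ per round, and Sakaue
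\cite{SakaueSL} obtained small-loss versions. Gupta et al.\ also show that the coordinates of each
cut may be read to finite precision. We know of no earlier finite bound with fewer than $d$ bits of
feedback per round (Table~\ref{tab:results}).

Binary feedback appears in three neighboring models. In contextual search \cite{PLS} the learner
receives one bit, but it also sees the direction of the cut. With the binary first-order oracles of
Basu et al.\ \cite{BJKM} the function is fixed, so one subgradient can be examined many times. In
communication-constrained stochastic optimization \cite{RATQ,ACMT} every gradient is fresh, as it is
here, and the optimal error for Lipschitz convex functions with $m$ bits is $\sqrt{d/(mT)}$ up to
lower-order factors. The cumulative version of that bound grows with $T$.

\paragraph{Reduction to a homogeneous problem.} Our results also hold for the cutting-plane game of
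\cite{GGKMPS,Cai}. There the learner queries $p_t\in\R^d$, the adversary then picks a unit vector
$v_t$ with $r_t:=\ip{\wstar-p_t}{v_t}\ge0$, and the regret is $\Reg_T:=\sum_{t\le T}r_t$. In the
one-bit version $v_t$ is hidden and the learner asks one question about it. Both problems reduce to
the following one.

\smallskip
\noindent\textit{The homogeneous game.} In round $t$ the learner announces a vector $a_t$, the
adversary picks a hidden $g_t\in\Ball$ with $\ip{a_t}{g_t}\le0$, and the learner asks whether $g_t$
lies in a halfspace of its choice. The loss against a vector $w$ is $\ip{w}{g_t}$.
\smallskip

For inverse optimization, announce $\hat w_t=a_t$, or any nonzero vector if $a_t=0$, and put
$g_t=(x_t-\hat x_t)/2$. This is a legal move, and $R_T=2\sum_{t\le T}\ip{\wstar}{g_t}$.

For cutting planes, play the homogeneous game in $\R^{d+1}$ against $w=(\wstar,1)$, and write
$a_t=(c,c_0)$. If $\|c\|<2c_0$, query $p_t=c/c_0$ and put $g_t=(v_t,-\ip{p_t}{v_t})/\sqrt5$. Then
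$\ip{a_t}{g_t}=0$ and $\sqrt5\ip{w}{g_t}=r_t$, and a halfspace question about $g_t$ is one about
$v_t$. Otherwise query $p_t=0$ and put $g_t=(-c/\|c\|,2)/\sqrt5$, reading $0/0$ as $0$. This $g_t$
is legal, the learner can answer the question by itself, and $\sqrt5\ip{w}{g_t}\ge1\ge r_t$. With
$x_\pm=\max(0,\pm x)$, both cases give
\begin{equation}\label{eq:transfer}
  (r_t)_+\le\sqrt5\,\ip{w}{g_t}_+\qquad\text{and}\qquad\sqrt5\,\ip{w}{g_t}_-\le(r_t)_- .
\end{equation}
This uses only $\|v_t\|\le1$, and not the sign of $r_t$.

\subsection{Our Results}\label{sec:results}

One bit per round is enough for finite regret, and we determine its price up to a constant factor.

\begin{theorem}\label{thm:main}
There is a randomized learner that asks one question of the form ``is
$\ip{h_t}{x_t-\hat x_t}>\theta_t$?'' per round, uses $O(d^{2})$ arithmetic operations per round,
and satisfies
\[
  \E R_T\;=\;O(d^{2})
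\]
for every $T$, every $\wstar\in\Ball$ and every adversary. The same holds for $\E\Reg_T$ in the
one-bit cutting-plane game.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,d_0>0$ such that for $d\ge d_0$ and every randomized learner with
one-bit feedback, some $\wstar\in\Ball$ and some adversary force
\[
  \E R_T\;\ge\;c\,d^{2}\qquad\text{for all }T\ge d^{3}.
\]
The menus have at most two actions. The same holds for $\E\Reg_T$ in the one-bit cutting-plane game.
\end{theorem}

The learner does not know $T$, so its regret over an infinite run is finite almost surely. Passing
from $d$ numbers to one bit multiplies the optimal regret by $d^{3/2}$. For gradient descent the
same restriction costs only a factor $\sqrt d$.

\paragraph{The algorithm.} The learner of \cite{Cai} keeps a positive definite matrix $H$ and, on
seeing $g$, adds to it a multiple of the \emph{self-normalized} matrix $gg^{\top}/\|g\|_{H^{-1}}$.
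In coordinates where $H$ is the identity, $g$ becomes a vector $u$ and this matrix becomes
$uu^{\top}/\|u\|$. It is homogeneous of degree one in $u$, and in fact it is an average of hinge
functions of $u$. For $z$ uniform on the sphere of radius $\sqrt{d+1}$,
\begin{equation}\label{eq:identity}
  \E\bigl[\ip{z}{u}_+\,(zz^{\top}-I)\bigr]=\kappa\,\frac{uu^{\top}}{\|u\|},\qquad
  \E\bigl[\ip{z}{u}_+\,z\bigr]=\lambda u,
\end{equation}
with $\kappa$ and $\lambda$ of order one. In turn
$\ip{z}{u}_+=\int_0^\infty\one[\ip{z}{u}>\theta]\,d\theta$ is an integral of answers to halfspace
questions. So we draw $z$ and $\theta$ at random and ask whether $\ip{z}{u}>\theta$. On ``no'' we do
nothing. On ``yes'' we move the estimate along $z$, stretch the metric along $z$, and shrink it
slightly in all other directions.

\paragraph{Analysis idea.} The noise in the metric update spreads over all directions, including
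those in which little has been learned. We pay for it with a trace power, as \cite{Cai} pay for
their steps, but with exponent $-1/4$ in place of their $-1/2$. A second difficulty is that the
proof in \cite{Cai} keeps $\wstar$ within a fixed distance of the query in the current metric. Noise
can break that invariant without the learner noticing. We use the form of the second-order
perceptron instead, $a=H^{-1}b$, where $b$ estimates a multiple of $\sum_tg_t$. The regret is then
governed by $\ip{\wstar}{b}\le\|\wstar\|_{H}\|b\|_{H^{-1}}$. In expectation the first factor grows
at most in proportion to the regret itself. The second is observable, and we restart when it becomes
large.

For the lower bound, the adversary draws its cuts from a Gaussian conditioned to a thin slab on the
legal side of $(\wstar)^{\perp}$. Each cut costs about $1/d$, and at first one bit about it carries
only $O(1/d^{2})$ information about $\wstar$. If that rate persisted, the learner would need $d^{3}$
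rounds. The obstacle is that partial knowledge of $\wstar$ suggests better questions, as in the
power method. Our adversary therefore keeps changing coordinates to make the posterior look round.
We show that whenever an answer is unusually informative, the next change of coordinates accounts
for nearly \emph{twice} the information gained. Changes of coordinates can never account for more
information than there is, so such answers contribute little.

\paragraph{Related ideas elsewhere.} The second-order perceptron is due to Cesa-Bianchi, Conconi and
Gentile \cite{CCG}, and was brought to this problem by Sakaue (see \cite[Section~1]{Cai}).
Estimating curvature by a scalar multiple of $zz^{\top}-I$ is standard in natural evolution
strategies \cite{xNES} and in bandit convex optimization \cite{LG}. The inequality behind our
corruption bound has the same shape as the full-feedback one in \cite{SakaueSL}. The effect of a
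hidden hyperplane on the measure of a fixed set was studied by Klartag and Regev \cite{KR}, and our
Hermite calculation follows the hidden-direction lower bounds of \cite{DKS}. A loss of $(m/d)^{2}$
in sample size is known for covariance estimation from $m$ nonadaptive measurements \cite{AKS}. The
adversary's coordinates are a regularized form of the position of Tyler and Forster
\cite{Tyler,Forster}, and its hints play the role of the density-restoring partitions of \cite{GPW}.

\section{Regret of the One-Bit Algorithm}\label{sec:alg}

We work in the homogeneous game and make no attempt to optimize constants. Put
\[
  \nu=5d,\qquad\tau=\frac{1}{1280\,\nu d},\qquad
  \omega(\theta)=3\max(\theta^{1/2},\theta^{2}),\qquad\psi(s)=s^{3/2}+s^{3}.
\]
The function $1/\omega$ is a probability density on $(0,\infty)$.

\begin{quote}
\textbf{Algorithm OneBit.} Start from $A=I$ and $y=0$. In each round:
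\begin{enumerate}
\itemsep0pt
\item Announce $a=A^{\top}y$. The adversary fixes $g$.
\item Draw $z$ uniformly from the sphere of radius $\sqrt{d+1}$ and, independently, $\theta$ with
      density $1/\omega$. Ask whether $\ip{A^{\top}z}{g}>\theta$. Let $Y=\omega(\theta)$ if so, and
      $Y=0$ if not.
\item With $\xi=Yz$ and $\Xi=\tau Y(zz^{\top}-I)$, compute
      \[
        A'=(I+\Xi)^{-1/2}A,\qquad y'=(I+\Xi)^{-1/2}(y+\xi).
      \]
\item If $\|A'\|_F^{2}>20d$ or $\|y'\|>1/\tau$, restart from $(I,0)$. Otherwise continue from
      $(A',y')$.
\end{enumerate}
\end{quote}

Every round thus begins with $\|A\|_F^{2}\le20d$ and $\|y\|\le1/\tau$. For the analysis write
\[
  \Sigma=A^{\top}A,\qquad H=\Sigma^{-1},\qquad b=A^{-1}y,\qquad u=Ag,\qquad s=\|u\|=\|g\|_{H^{-1}},
\]
where $\|x\|_H^2=x^{\top}Hx$. Then $a=H^{-1}b$ and $\|y\|=\|b\|_{H^{-1}}$. A prime denotes a value
after step 3, so that
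\begin{equation}\label{eq:update}
  H'=H+A^{-1}\Xi A^{-\top},\qquad b'=b+A^{-1}\xi .
\end{equation}
In the three lemmas below, expectations are over $(z,\theta)$, given the past and $g$. If $g=0$
nothing changes, so we assume $s>0$. Section~\ref{sec:est} computes the moments of the update,
Sections~\ref{sec:pot} and~\ref{sec:norms} follow three quantities through one round, and
Section~\ref{sec:bound} sums over the rounds.

\subsection{The estimates}\label{sec:est}

The rest of the proof uses $\xi$ and $\Xi$ only through the following lemma.

\begin{lemma}[One-bit estimates]\label{lem:est}
There are $\kappa,\lambda$ depending only on $d$, with $\frac14\le\kappa\le\lambda$ and
$\frac12\le\lambda\le1$, such that
\begin{enumerate}
\itemsep0pt
\item[(a)] $\E\xi=\lambda u$ and $\E\Xi=\tau\kappa\,uu^{\top}/s$;
\item[(b)] $\E\|\xi\|^{2}\le\nu\psi(s)$ and $\E\Xi^{2}\preceq\tau^{2}\nu\psi(s)I$;
\item[(c)] always, $\Xi\succeq-\frac1{16}I$ and $\xi^{\top}(I+\Xi)^{-1}\xi\le\frac{1}{16\tau^{2}}$.
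\end{enumerate}
\end{lemma}

\begin{proof}
Rotate so that $u=se_1$. The moments of the sphere give $\E z_1^{2}=\frac{d+1}{d}$,
$\E z_1^{4}\le3(\E z_1^{2})^{2}$ and $\E z_1^{6}=\frac{15(d+1)^{3}}{d(d+2)(d+4)}\le15$. Put
$\lambda=\frac12\E z_1^{2}$ and $\kappa=\frac12\E|z_1|$. Then $\kappa\le\sqrt{\lambda/2}\le\lambda$,
and H\"older's inequality gives $2\kappa\ge(\E z_1^{2})^{3/2}/(\E z_1^{4})^{1/2}\ge1/\sqrt3$.

(a) Since $\E[Y\mid z]=s(z_1)_+$, it suffices to prove \eqref{eq:identity}. By symmetry
$\E[(z_1)_+z]=\lambda e_1$, and $\E[(z_1)_+zz^{\top}]$ is diagonal. For a standard Gaussian vector
the first diagonal entry would be twice each of the others. By homogeneity the same is true on a
sphere. The entries sum to $(d+1)\kappa$, so the matrix is $\kappa(I+e_1e_1^{\top})$.

(b) We have $\E[Y^{2}\mid z]=\int_0^{s(z_1)_+}\omega\le2s^{3/2}(z_1)_+^{3/2}+s^{3}(z_1)_+^{3}$. For
a unit vector $e$ and $0<k\le4$, symmetry and H\"older's inequality give
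$\E[(z_1)_+^{k}\ip{z}{e}^{2}]\le\frac12\E|z_1|^{k+2}\le\frac12\,15^{(k+2)/6}$. Since $15^{7/12}<5$
and $15^{5/6}<10$,
\begin{equation}\label{eq:second}
  \E[Y^{2}zz^{\top}]\preceq5\psi(s)I .
\end{equation}
Taking traces, $\E\|\xi\|^{2}\le5d\psi(s)$ and $\E Y^{2}\le5\psi(s)$. The bound on $\E\Xi^2$ follows
from $\Xi^{2}=\tau^{2}Y^{2}((d-1)zz^{\top}+I)$.

(c) A ``yes'' forces $\theta^{2}\le(d+1)\|A\|_F^{2}\le30d^{2}$. Hence $Y\le90d^{2}$ and
$\tau Y\le\frac1{16}$, which gives the first claim. Also $I+\Xi\succeq\tau Yzz^{\top}$, so
$\xi\xi^{\top}\preceq\frac{Y}{\tau}(I+\Xi)$, which gives the second.
\end{proof}

Part (c) shows that step 3 is well defined. It also gives
\begin{equation}\label{eq:inverse}
  (I+\Xi)^{-1}\preceq2I\qquad\text{and}\qquad(I+\Xi)^{-1}\preceq I-\Xi+2\Xi^{2}.
\end{equation}

\subsection{The metric potential}\label{sec:pot}

The variance of a round is proportional to $\psi(s)$, so we need a potential that drops by a
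multiple of $\psi(s)$. Let
\[
  \Phi\;=\;\tr\Sigma+4\tr\Sigma^{1/4}.
\]
It starts at $5d$ and is at least $\|A\|_F^{2}$. We use Klein's inequality in the form of
\cite[Lemma~2.2]{Cai}: if $f$ is concave on $[0,\infty)$ and differentiable on $(0,\infty)$, and
$\Sigma,\Sigma'\succ0$, then $\tr f(\Sigma')\le\tr f(\Sigma)+\tr(f'(\Sigma)(\Sigma'-\Sigma))$.

\begin{lemma}[Potential drop]\label{lem:pot}
$\E\Phi'\le\Phi-\frac{\tau}{8}\psi(s)$.
\end{lemma}

\begin{proof}
We have $\Sigma'=A^{\top}(I+\Xi)^{-1}A$ and $A^{\top}u=\Sigma g$. By \eqref{eq:inverse} and
Lemma~\ref{lem:est},
\[
  \E\Sigma'-\Sigma\;\preceq\;-\frac{\tau\kappa}{s}\,\Sigma gg^{\top}\Sigma+2\tau^{2}\nu\psi(s)\,\Sigma .
\]
Klein's inequality with $f(x)=x+4x^{1/4}$, for which $f'(\Sigma)=I+\Sigma^{-3/4}\succ0$, gives
\[
  \E\Phi'-\Phi\;\le\;-\frac{\tau\kappa}{s}\bigl(g^{\top}\Sigma^{2}g+g^{\top}\Sigma^{5/4}g\bigr)
  +2\tau^{2}\nu\psi(s)\bigl(\tr\Sigma+\tr\Sigma^{1/4}\bigr).
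\]
As $\|g\|\le1$, Jensen's inequality gives $g^{\top}\Sigma^{k}g\ge(g^{\top}\Sigma g)^{k}=s^{2k}$ for
$k\ge1$. So the first term is at most $-\tau\kappa\psi(s)\le-\frac\tau4\psi(s)$. In the second term
$\tr\Sigma\le20d$, and hence $\tr\Sigma^{1/4}\le20^{1/4}d\le3d$. That term is therefore at most
$46\tau^{2}\nu d\,\psi(s)\le\frac\tau8\psi(s)$.
\end{proof}

\begin{remark}[The exponent]
The potential $\tr H^{-1/2}$ of \cite{Cai} guarantees a drop of order $\tau s^{2}$. When $s$ is
small, that would pay for the variance of a real-valued measurement. A threshold has to be chosen
without knowing the scale $s$, and with our density this raises the variance to $s^{3/2}$. The
exponent $-1/4$ raises the drop to match. The term $\tr\Sigma$ covers rounds with $s>1$, which can
occur because $H$ is no longer monotone.
\end{remark}

\subsection{The two norms}\label{sec:norms}

We next bound the growth of the two factors in $\ip{w}{b}\le\|w\|_H\|y\|$.

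\begin{lemma}[Norm growth]\label{lem:norms}
For every $w\in\R^d$,
\[
  \E\|w\|_{H'}\le\|w\|_H+\frac{\tau\kappa}{2}\,|\ip{w}{g}|
  \qquad\text{and}\qquad
  \E\|y'\|^{2}\le\|y\|^{2}+8\nu\psi(s).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:update} and Lemma~\ref{lem:est}(a), $\E H'=H+\tau\kappa\,gg^{\top}/s$. Since
$|\ip{w}{g}|\le s\|w\|_H$,
\[
  \E\|w\|_{H'}^{2}\;\le\;\|w\|_H^{2}+\tau\kappa\,|\ip{w}{g}|\,\|w\|_H
  \;\le\;\Bigl(\|w\|_H+\frac{\tau\kappa}{2}|\ip{w}{g}|\Bigr)^{2}.
\]
Jensen's inequality gives the first claim. For the second, put $N=(I+\Xi)^{-1}=I-N\Xi$. Then
\begin{align*}
  \|y'\|^{2}&=y^{\top}Ny+2\ip{\xi}{y}-2\xi^{\top}N\Xi y+\xi^{\top}N\xi\\
  &\le y^{\top}Ny+2\ip{\xi}{y}+2\xi^{\top}N\xi+y^{\top}\Xi N\Xi y\\
  &\le\|y\|^{2}-y^{\top}\Xi y+2\ip{\xi}{y}+4\|\xi\|^{2}+4y^{\top}\Xi^{2}y,
\end{align*}
where the last step uses \eqref{eq:inverse}. Now $\E\Xi\succeq0$, and
$\E\ip{\xi}{y}=\lambda\ip{g}{a}\le0$ by the rule of the game. Each of the last two terms has
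expectation at most $4\nu\psi(s)$, because $\tau\|y\|\le1$.
\end{proof}

\subsection{The regret bound}\label{sec:bound}

The bound holds against any fixed vector, whatever the signs of its losses.

\begin{theorem}\label{thm:onebit}
For every adversary in the homogeneous game, every $w\in\R^d$ and every $T$, OneBit satisfies
\[
  \E\sum_{t\le T}\ip{w}{g_t}_+\;\le\;\frac{16\|w\|}{\tau}+5\,\E\sum_{t\le T}\ip{w}{g_t}_- .
\]
\end{theorem}

\begin{proof}
The restarts divide the first $T$ rounds into phases. Condition on the history at the start of a
phase. Let $\sum$ range over its rounds, and let a bar denote the state after step 3 of its last
round. The length of the phase is a bounded stopping time and all the variables are bounded, so we
may sum the one-round bounds in expectation.

Lemma~\ref{lem:pot} gives $\E\bar\Phi+\frac\tau8\E\sum\psi(s_t)\le5d$. Lemma~\ref{lem:norms} then
gives
\[
  \E\|\bar y\|^{2}\;\le\;8\nu\cdot\frac{40d}{\tau}\;=\;\frac{1}{4\tau^{2}} .
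\]
By Markov's inequality, each of the events $\|\bar A\|_F^{2}>20d$ and $\|\bar y\|>1/\tau$ has
probability at most $\frac14$. So a phase ends in a restart with probability at most $\frac12$, and
the expected number of phases is at most $2$.

By Lemma~\ref{lem:est}(c), we always have
$\|\bar y\|\le(\sqrt{16/15}+\frac14)/\tau\le\frac{4}{3\tau}$. Write $\ell_t=\ip{w}{g_t}$. By
\eqref{eq:update} and Lemma~\ref{lem:est}(a), a round adds $\lambda\ell_t$ to $\ip{w}{b}$ in
expectation. Using Lemma~\ref{lem:norms} again,
\[
  \lambda\,\E\sum\ell_t\;=\;\E\ip{w}{\bar b}\;\le\;\frac{4}{3\tau}\,\E\|w\|_{\bar H}
  \;\le\;\frac{4\|w\|}{3\tau}+\frac{2\kappa}{3}\,\E\sum|\ell_t| .
\]
Since $\kappa\le\lambda$ and $\lambda\ge\frac12$, this gives
$\E\sum(3\ell_t-2|\ell_t|)\le8\|w\|/\tau$. Sum over the phases and use
$3\ell-2|\ell|=\ell_+-5\ell_-$.
\end{proof}

In both reductions of Section~\ref{sec:intro} the negative parts vanish. As $1/\tau=6400d^{2}$, the
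regret bounds of Theorem~\ref{thm:main} follow. The next remark gives the running time.

\begin{remark}[Cost]
The matrix $(I+\Xi)^{-1/2}$ multiplies $z$ by $(1+\tau Yd)^{-1/2}$ and $z^{\perp}$ by
$(1-\tau Y)^{-1/2}$. Step 3 is therefore a rescaling and a rank-one update. A round takes $O(d^{2})$
operations on real numbers and $O(d)$ Gaussian or uniform samples.
\end{remark}

\section{The Lower Bound}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Let $n=d$ for inverse optimization. For cutting planes let
$n=d-1$, and identify $\R^n$ with $e_d^{\perp}$. We take $n$ larger than an absolute constant, and
all $O(\cdot)$ constants are absolute.

Draw $\wstar$ from the uniform measure $\sigma$ on the unit sphere of $\R^n$. The adversary will
volunteer some bits about $\wstar$, which we call \emph{hints}; the learner is free to ignore them.
Let $\mu$ be the posterior law of $\wstar$ given all questions, answers and hints so far. The
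adversary uses only $\wstar$, $\mu$, the current announcement and fresh randomness. We may therefore
fix the learner's coins, and its next announcement and question are then determined by the past.

Let $D(\mu)$ be the Kullback--Leibler divergence of $\mu$ from $\sigma$. A message $Z$, such as an
answer or a hint, turns $\mu$ into a new posterior $\mu_Z$. Its mutual information with $\wstar$ is
\[
  \iota\;:=\;\E D(\mu_Z)-D(\mu).
\]
Sections~\ref{sec:metric}--\ref{sec:cuts} build the adversary, and Section~\ref{sec:answer} bounds
what an answer can reveal.

\subsection{The adversary's metric}\label{sec:metric}

For an invertible $n\times n$ matrix $S$ and a unit vector $w$, define
\[
  J(S,w)=2\log|\det S|-n\log\|Sw\|-\frac n2\log\frac{\|S\|_F^{2}}{n},\qquad
  \Lambda(\mu)=\sup_S\ \E_{w\sim\mu}J(S,w).
\]
One can read $\Lambda(\mu)$ as the part of $D(\mu)$ that is explained by a well-conditioned change
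of coordinates. For a message $Z$, write $\Gamma:=\E\Lambda(\mu_Z)-\Lambda(\mu)$.

\begin{lemma}[Optimal coordinates]\label{lem:coord}
Let $D(\mu)<\infty$. The supremum is attained at some $S$ with $\|S\|_F^{2}=n$. Put
$q=q(w)=Sw/\|Sw\|$ and $M=\E_\mu[qq^{\top}]$. Then:
\begin{enumerate}
\itemsep0pt
\item[(a)] $0\le\Lambda(\mu)\le D(\mu)$ and $\E_\mu\|Sw\|\ge e^{-2D(\mu)/n}$;
\item[(b)] $nM+SS^{\top}=2I$, so $M\preceq\frac2nI$ and $\|S\|_{\mathrm{op}}\le\sqrt2$;
\item[(c)] for every message $Z$ and all symmetric matrices $B_Z\preceq\frac12I$ determined by $Z$,
\[
  \Gamma\;\ge\;\E\Bigl[\frac n2\bigl(q^{\top}B_Zq-\tr(B_ZM)\bigr)-\|B_Z\|_F^{2}\Bigr],
\]
where $q=q(\wstar)$. In particular $\Gamma\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $J$ is invariant under scaling $S$, so assume $\|S\|_F^{2}=n$. Then $|\det S|\le1$ by
the arithmetic--geometric mean inequality. The function $|\det S|\,\|Sw\|^{-n}$ is a probability
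density with respect to $\sigma$, namely that of the direction of $S^{-1}z$ for a standard Gaussian
$z$. Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
  \log|\det S|-n\,\E_\mu\log\|Sw\|\;\le\;D(\mu),
\end{equation}
that is, $\E_\mu J(S,w)\le D(\mu)+\log|\det S|$. Since $J(I,w)=0$, we get $0\le\Lambda\le D$. We may
also restrict the supremum to the compact set where $\log|\det S|\ge-D(\mu)$, so it is attained. On
that set \eqref{eq:gibbs} gives $\E_\mu\log\|Sw\|\ge-2D(\mu)/n$, and Jensen's inequality completes
(a).

For symmetric $B\preceq\frac12I$ put $S_B=(I-B)^{1/2}S$. Then
\[
  J(S_B,w)-J(S,w)=\log\det(I-B)-\frac n2\log(1-q^{\top}Bq)
  -\frac n2\log\Bigl(1-\frac{\tr(BSS^{\top})}{n}\Bigr).
\]
The $\mu$-average of this expression is maximized at $B=0$. Setting its derivative to zero gives
(b). Now use $\log(1-x)\ge-x-x^{2}$, valid for $x\le\frac12$, in the first term, and
$-\log(1-x)\ge x$ in the other two. Together with (b) this yields
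\[
  J(S_B,w)-J(S,w)\;\ge\;\frac n2\bigl(q^{\top}Bq-\tr(BM)\bigr)-\|B\|_F^{2}.
\]
Since $\E\Lambda(\mu_Z)\ge\E J(S_{B_Z},\wstar)$, part (c) follows.
\end{proof}

From now on $S$, $q$ and $M$ refer to a measurably chosen maximizer for the current posterior. We
track
\[
  \Psi(\mu)\;:=\;2D(\mu)-\Lambda(\mu)\;\ge\;D(\mu).
\]
It starts at $0$, and a message changes it by $2\iota-\Gamma$ in expectation.

\subsection{Hints}\label{sec:hints}

Lemma~\ref{lem:coord}(b) controls the second moments of $q$. We need higher moments as well, and
the adversary can control them by giving information away. Call $\mu$ \emph{tame} if
\begin{equation}\label{eq:tame}
  \E_\mu|\ip{e}{q}|^{k}\le(33/n)^{k/2}\qquad\text{for all unit vectors $e$ and all $1\le k\le6$}.
\end{equation}

\begin{lemma}[Hints are free]\label{lem:hints}
From any $\mu$ with $D(\mu)<\infty$, an almost surely finite sequence of hints leads to a tame
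posterior $\mu'$ with $\E\Psi(\mu')\le\Psi(\mu)$.
\end{lemma}

\begin{proof}
Suppose that for some unit $e$ and some $\ell\ge22$, the event $n\ip{e}{q}^{2}\ge\ell$ has
probability $\pi>\max(e^{-\ell/16},n^{-3})$ under $\mu$. The adversary announces whether $\wstar$
lies in this event. The information $\iota$ is the binary entropy of $\pi$. Markov's inequality and
Lemma~\ref{lem:coord}(b) give $\pi\le\frac1{11}$, so
\[
  n^{-3}\;\le\;\pi\;\le\;\iota\;\le\;\pi\Bigl(1+\log\frac1\pi\Bigr)\;\le\;\pi\Bigl(1+\frac{\ell}{16}\Bigr).
\]
Apply Lemma~\ref{lem:coord}(c) with $B=\frac12ee^{\top}$ on ``yes'' and $B=0$ on ``no''. It gives
$\Gamma\ge\pi(\ell-3)/4$, which is at least $2\iota$ because $\ell\ge22$.

Repeat this, recomputing $S$ each time, for as long as such an event exists. Each hint lowers the
nonnegative quantity $D-\Lambda$ by at least $n^{-3}$ in expectation, so the process stops almost
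surely. Along it $\Psi$ is a nonnegative supermartingale, and Fatou's lemma gives
$\E\Psi(\mu')\le\Psi(\mu)$. When it stops, the variable $W=n\ip{e}{q}^{2}\le n$ satisfies
\[
  \E W^{3}=\int_0^{n}3\ell^{2}\Pr(W\ge\ell)\,d\ell\;\le\;22^{3}+6\cdot16^{3}+1\;\le\;33^{3}
\]
for every unit $e$. This is \eqref{eq:tame} for $k=6$, and the smaller $k$ follow.
\end{proof}

\subsection{The cuts}\label{sec:cuts}

Fix a slab width $\eta\in(0,1]$. Let $p$ denote the learner's announcement, $\hat w_t$ or $p_t$.

\begin{quote}
\textbf{Adversary Slab$(\eta)$.} In each round, first give the hints of Lemma~\ref{lem:hints}. With
$q=q(\wstar)$, draw $z$ from the standard Gaussian measure $\gamma$ on $\R^n$ conditioned on
$0\le\ip{z}{q}\le\eta$. Put $v=S^{\top}z/(4\sqrt n)$, and call $z$ \emph{short} if $\|z\|^{2}\le8n$.

In inverse optimization, offer the menu $\{0,v\}$ if $z$ is short, and $\{0\}$ otherwise.

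In the cutting-plane game, reply $v/\|v\|$ if $z$ is short and $\ip{p}{v}\le0$. Otherwise reply with
one of $\pm e_d$ that has nonpositive inner product with $p$.
\end{quote}

A short $z$ has $\|v\|\le1$ by Lemma~\ref{lem:coord}(b). Moreover
\[
  \ip{\wstar}{v}\;=\;\frac{\|S\wstar\|\,\ip{z}{q}}{4\sqrt n}\;>\;0
\]
almost surely. So all these moves are legal, and the expert takes $v$ whenever it is offered. Given
the past, the whole record is a function of $z$. Any question about it is thus a question ``is
$z\in Q$?'' for some $Q\subseteq\R^n$.

\begin{lemma}[Loss of a round]\label{lem:loss}
If the posterior after the hints is $\mu$, the expected loss of the round is at least
\[
  \frac{\eta}{128\sqrt n}\Bigl(e^{-2D(\mu)/n}-\frac{12}{n}\Bigr).
\]
\end{lemma}

\begin{proof}
The loss is at least $\ip{\wstar}{v}$ if $z$ is short and $\ip{p}{v}\le0$. (In inverse optimization
$p\ne0$, so ties have probability zero.) Replace $p$ by its projection to $\R^n$. Put
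$\rho=\ip{Sp}{q}/\|Sp\|$, or $\rho=0$ if $p=0$. Since $M\preceq\frac2nI$, we have
$\mu(|\rho|>\frac12)\le8/n$.

Fix $\wstar$ with $|\rho|\le\frac12$ and condition on $\zeta=\ip{z}{q}\in[0,1]$. The component of
$z$ in $q^{\perp}$ is standard Gaussian. So $\ip{p}{v}\le0$ has probability at least
$\Pr(\mathcal N(0,1)\le-1/\sqrt3)>\frac14$. By Markov's inequality, $z$ fails to be short with
probability at most $\frac18$. Also $\E\zeta\ge e^{-1/2}\eta/2\ge\eta/4$. The expected loss is
therefore at least $\frac{\eta}{128\sqrt n}\E_\mu\bigl[\|Sw\|\one[|\rho|\le\frac12]\bigr]$. Conclude
with Lemma~\ref{lem:coord}(a) and $\|Sw\|\le\sqrt2$.
\end{proof}

\subsection{The information in one answer}\label{sec:answer}

Given $\wstar$, the vector $z$ has density $\varphi(\ip{z}{q})$ with respect to $\gamma$, where
$\varphi=\one_{[0,\eta]}/\Pr(0\le\mathcal N(0,1)\le\eta)$. Expand $\varphi=\sum_kc_kh_k$ in the
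orthonormal Hermite polynomials. Each $c_k$ is an average of $h_k$ over $[0,\eta]$, so
\begin{equation}\label{eq:hermite}
  c_0=1,\quad|c_1|\le\eta,\quad|c_2|\le\tfrac1{\sqrt2},\quad|c_3|\le2\eta,\quad|c_4|\le1,
  \qquad\text{and}\qquad\sum_kc_k^{2}\le\frac5\eta
\end{equation}
by Parseval's identity. Recall that standard Gaussians $G,G'$ with correlation $\rho$ satisfy
$\E[h_k(G)h_l(G')]=\rho^{k}\one[k=l]$.

\begin{lemma}[One answer]\label{lem:answer}
Let $\eta=n^{-1/2}$ and let $\mu$ be tame. For every measurable $Q\subseteq\R^n$, the message
$\one[z\in Q]$ satisfies $2\iota-\Gamma\le O(n^{-2})$.
\end{lemma}

\begin{proof}
Let $\alpha=\gamma(Q)$. Passing to the complement, assume $\alpha\le\frac12$. If $\alpha=0$ the
answer is constant, so assume $\alpha>0$. Split the probability of ``yes'' given $\wstar=w$ as
\[
  P(w)\;=\;\alpha+q^{\top}Fq+\varepsilon(w),\qquad
  F=\frac{c_2}{\sqrt2}\int_Q(zz^{\top}-I)\,d\gamma,
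\]
where $\varepsilon(w)=\int_Q\sum_{k\ne0,2}c_kh_k(\ip{z}{q})\,d\gamma$.

\smallskip
\noindent\emph{The remainder.} The map $\one_Q\mapsto\varepsilon$ is the restriction of a linear
operator $\mathcal T:L^{2}(\gamma)\to L^{2}(\mu)$, and $\mathcal T\mathcal T^{*}$ has kernel
$\sum_{k\ne0,2}c_k^{2}\ip{q}{q'}^{k}$. The term $k=1$ has operator norm
$c_1^{2}\|M\|_{\mathrm{op}}\le2/n^{2}$. By the Schur test, \eqref{eq:hermite} and \eqref{eq:tame},
the sum of the terms $k\ge3$ has operator norm at most
\[
  \sup_{\|e\|=1}\E_\mu\Bigl[4\eta^{2}|\ip{e}{q}|^{3}+\ip{e}{q}^{4}+\frac5\eta|\ip{e}{q}|^{5}\Bigr]
  \;=\;O(n^{-2}).
\]
So for an absolute constant $C_0$,
\begin{equation}\label{eq:eps}
  \E_\mu\varepsilon^{2}\;\le\;C_0\,\alpha/n^{2}.
\end{equation}

\noindent\emph{The quadratic term.} For symmetric $B$ with $\|B\|_F=1$, the variable
$z^{\top}Bz-\tr B$ has second moment $2$ and fourth moment $12+48\tr B^{4}\le60$ under $\gamma$.
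H\"older's inequality bounds its integral over $Q$, and gives
\begin{equation}\label{eq:F}
  \|F\|_F\;\le\;\min\bigl(\alpha^{1/2},\,2\alpha^{3/4}\bigr).
\end{equation}
Mutual information is at most the average $\chi^{2}$-divergence from any fixed law. Hence, for every
$\beta\in(0,1)$,
\begin{equation}\label{eq:chi}
  \iota\;\le\;\frac{\E_\mu(P-\beta)^{2}}{\beta(1-\beta)} .
\end{equation}
Put $C_1=\max(256^{2},4C_0)$. We distinguish two cases.

\smallskip
\noindent\emph{Case 1: $\alpha\le C_1/n^{2}$.} Let $f_i$ be the eigenvalues of $F$. The triangle
inequality in $L^{2}(\mu)$, \eqref{eq:tame} and \eqref{eq:F} give
\[
  \bigl(\E_\mu(q^{\top}Fq)^{2}\bigr)^{1/2}\;\le\;\frac{33}{n}\sum_i|f_i|
  \;\le\;\frac{66\,\alpha^{3/4}}{\sqrt n}.
\]
Take $\beta=\alpha$ in \eqref{eq:chi} and use \eqref{eq:eps}. This gives
$\iota=O(\sqrt\alpha/n+n^{-2})=O(n^{-2})$, which suffices since $\Gamma\ge0$.

\smallskip
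\noindent\emph{Case 2: $\alpha>C_1/n^{2}$.} Let $V=\Var_\mu(q^{\top}Fq)$ and $\beta=\alpha+\tr(FM)$.
Since $\|M\|_F^{2}\le\|M\|_{\mathrm{op}}\tr M\le2/n$, we have
$|\beta-\alpha|\le2\alpha^{3/4}\sqrt{2/n}\le\alpha/2$. So $\beta(1-\beta)\ge\alpha/8$, and
\eqref{eq:chi} and \eqref{eq:eps} give
\begin{equation}\label{eq:iota}
  \iota\;\le\;\frac{16V}{\alpha}+\frac{16C_0}{n^{2}} .
\end{equation}
We do not try to bound $V$. Instead, apply Lemma~\ref{lem:coord}(c) with $B=\frac{128}{n\alpha}F$ on
``yes'' and $B=0$ on ``no''. This is allowed because $\|B\|_F\le128/(n\sqrt\alpha)\le\frac12$. It
gives
\[
  \Gamma\;\ge\;\frac{64}{\alpha}\Cov_\mu(P,q^{\top}Fq)-\frac{128^{2}}{n^{2}\alpha}\,\E_\mu P .
\]
The covariance equals $V+\Cov_\mu(\varepsilon,q^{\top}Fq)$, which is at least
$\frac12V-\frac12\E_\mu\varepsilon^{2}$. Also $\E_\mu P\le\beta+\sqrt{C_0\alpha}/n\le2\alpha$.
Therefore $\Gamma\ge32V/\alpha-O(n^{-2})$. Subtracting this from twice \eqref{eq:iota} cancels $V$.
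\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run Slab$(n^{-1/2})$, and let $\mu_t$ be the posterior after the hints of round $t$. By
Lemmas~\ref{lem:hints} and~\ref{lem:answer} there is an absolute constant $C\ge1$ with
\[
  \E D(\mu_t)\;\le\;\E\Psi(\mu_t)\;\le\;Ct/n^{2}.
\]
For $t\le n^{3}/(2C)$ this is at most $n/2$, so $\E e^{-2D(\mu_t)/n}\ge e^{-1}$ by Jensen's
inequality. By Lemma~\ref{lem:loss}, each of these rounds has expected loss $\Omega(1/n)$. Their
total is $\Omega(n^{2})$, and later losses are nonnegative. The bound holds on average over
$\wstar$, hence for some $\wstar$.
\end{proof}

\begin{remark}[What the proof uses]
The adversary needs to see past questions and answers, and the menus must be hidden from the
learner. Theorem~\ref{thm:main} still applies if the adversary is oblivious or the menus are public,
but we do not know the optimal rate in either case.
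\end{remark}

\section{Further Properties}\label{sec:further}

Section~\ref{sec:corruption} drops the assumption that the expert optimizes.
Section~\ref{sec:m} replaces the bit by several real numbers.

\subsection{Corruption Robustness}\label{sec:corruption}

The reduction from inverse optimization used the optimality of $x_t$ only to make the negative parts
in Theorem~\ref{thm:onebit} vanish. Keeping them gives the following.

\begin{corollary}
Let the expert take arbitrary actions $x_t\in X_t$, and let
$C=\E\sum_{t\le T}\ip{\wstar}{x_t-\hat x_t}_-$. Then OneBit satisfies
\[
  \E\sum_{t\le T}\ip{\wstar}{x_t-\hat x_t}_+\;\le\;O(d^{2})+5C .
\]
\end{corollary}

The algorithm is unchanged and does not need to know $C$. The case $C=0$ covers the weaker expert of
\cite{Cai}, who is only required to match the recommendation. By \eqref{eq:transfer} the same bound
holds for cutting planes with a corrupted oracle. The corruption here is in the actions: the
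questions must still be answered truthfully.

\subsection{Several Measurements}\label{sec:m}

Suppose that, instead of asking a question, the learner picks a matrix $U_t\in\R^{m\times d}$ and
observes $U_t(x_t-\hat x_t)$ exactly.

\begin{theorem}\label{thm:m}
For $1\le m\le d$, some learner has $\E R_T=O(d^{2}/m)$ for every $T$. For $d$ larger than an
absolute constant and $T\ge d^{3}/m^{2}$, every learner can be forced to
$\E R_T=\Omega(d^{2}/m^{3/2})$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $\nu=6d/m$ and again $\tau=1/(1280\,\nu d)$. In OneBit, draw independent
copies $z_1,\dots,z_m$ of $z$, measure $\ip{A^{\top}z_i}{g}$, and let $Y_i$ be its positive part.
Use
\[
  \xi=\frac1m\sum_iY_iz_i,\qquad\Xi=\frac\tau m\sum_iY_i(z_iz_i^{\top}-I).
\]
It suffices to check Lemma~\ref{lem:est}. Part (a) is \eqref{eq:identity}. For (b), note that
$s^{2}\le\psi(s)$. So each copy satisfies \eqref{eq:second}, by the moment bound preceding it with
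$k=2$. By independence, $\E\|\xi\|^{2}\le5d\psi(s)/m+\lambda^2s^{2}\le\nu\psi(s)$, and in the same
way $\E\Xi^{2}\preceq\tau^{2}\nu\psi(s)I$. For (c), the mean $\bar Y$ of the $Y_i$ is at most
$\sqrt{30}\,d$, so $\tau\bar Y\le\frac1{16}$. Finally $\Xi\succeq-\tau\bar YI$, and Cauchy--Schwarz
gives $\xi\xi^{\top}\preceq\frac{\bar Y}{\tau}(I+\Xi)$.

\emph{Lower bound.} Run Slab$(\eta)$ with $n=d$ and $\eta=\sqrt{m/n}$. Let $\Pi$ be the orthogonal
projection onto the span of $S\hat w_t$ and the columns of $SU_t^{\top}$. It has rank at most $2m$.
The learner's observation is determined by $\Pi z$ and by whether $z$ is short, so let the message
$Z$ consist of both. The vector $z$ fails to be short with probability at most $e^{-n}$, so that bit
has entropy $O(n^{-2})$.

Given $\wstar$, the density of $\Pi z$ with respect to the standard Gaussian on the range of $\Pi$
is $\E_\gamma[\varphi(\ip{z}{q})\mid\Pi z]$. Under $\gamma$, two copies of $\ip{z}{q}$ that are
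independent given $\Pi z$ have correlation $\rho=\|\Pi q\|^{2}$. So the $\chi^{2}$-divergence from
the Gaussian is $\sum_{k\ge1}c_k^{2}\rho^{k}$. By \eqref{eq:tame} and the triangle inequality,
$(\E_\mu\rho^{3})^{1/3}\le66m/n$. With \eqref{eq:hermite} this gives
\[
  \iota\;\le\;\E_\mu\Bigl[\eta^{2}\rho+\rho^{2}+\frac5\eta\rho^{3}\Bigr]+O(n^{-2})
  \;=\;O(m^{2}/n^{2}).
\]
Since $\Gamma\ge0$, Lemma~\ref{lem:hints} yields $\E D(\mu_t)=O(tm^{2}/n^{2})$. By
Lemma~\ref{lem:loss}, each of the first $\Omega(n^{3}/m^{2})$ rounds then has expected loss
$\Omega(\sqrt m/n)$.
\end{proof}

At $m=1$ the two bounds agree, so an exact real measurement gives the same rate as a single
threshold bit. The lower bound also shows that regret $O(\sqrt d)$ requires $m=\Omega(d)$, and that
regret $O(d)$ requires $m=\Omega(d^{2/3})$. For growing $m$ our bounds differ by a factor $\sqrt m$.
The lower bound is tight at both ends of the range, by Theorem~\ref{thm:main} and by \cite{Gupta}.
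Whether it is tight in between remains open.

\section{Application to Convex Optimization}\label{sec:convex}

Consider a server that trains a model on a stream of clients, each of whom appears once and sends
back one bit. Client $t$ holds a convex $L$-Lipschitz loss $f_t:\R^d\to[0,\infty)$, which may depend
on the history and on the current model $p_t$. The client computes a subgradient $\nabla f_t(p_t)$
and reports whether it lies in a halfspace chosen by the server.

\begin{corollary}\label{cor:convex}
Given $L$ and $R$, and with $O(d^{2})$ operations per round, the server can ensure that for every
$T$ and every $x$ with $\|x\|\le R$,
\[
  \E\sum_{t\le T}f_t(p_t)\;\le\;5\,\E\sum_{t\le T}f_t(x)+O(d^{2}LR).
\]
\end{corollary}

\begin{proof}
Rescale so that $L=R=1$, and play the cutting-plane game with $v_t=-\nabla f_t(p_t)$ and $\wstar=x$.
Convexity gives $r_t\ge f_t(p_t)-f_t(x)$, so $(r_t)_-\le f_t(x)$. By \eqref{eq:transfer} and
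Theorem~\ref{thm:onebit}, $\E\sum r_t\le O(d^{2})+4\,\E\sum(r_t)_-$. Combining the three
inequalities proves the claim.
\end{proof}

If some model of norm at most $R$ fits every client exactly, the total expected loss over an
infinite run is $O(d^{2}LR)$. This needs no smoothness, and clients carry no quantization error
from one round to the next. Against adaptive losses the bound is optimal among methods that learn
one bit about each subgradient. Indeed, with $L=R=1$, the loss $f_t(p)=\ip{\wstar-p}{v_t}_+$
vanishes at $\wstar$ and has value $r_t$ and subgradient $-v_t$ at $p_t$, so Theorem~\ref{thm:lower}
applies.

If the $f_t$ are independent samples with mean $f$, the average $\bar p_T$ of the models satisfies
\[
  \E f(\bar p_T)\;\le\;5\min_{\|x\|\le R}f(x)+O(d^{2}LR/T).
\]
When the minimum is zero, this improves on the one-bit rate $LR\sqrt{d/T}$ as soon as
$T\gtrsim d^{3}$.

\begin{thebibliography}{99}
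\small\itemsep0pt

\bibitem{ACMT} J.~Acharya, C.~Canonne, P.~Mayekar and H.~Tyagi. Information-constrained
optimization: can adaptive processing of gradients help? \emph{NeurIPS}, 2021.

\bibitem{AKS} M.~Azizyan, A.~Krishnamurthy and A.~Singh. Extreme compressive sampling for covariance
estimation. \emph{IEEE Transactions on Information Theory}, 2018.

\bibitem{BPS} A.~B\"armann, S.~Pokutta and O.~Schneider. Emulating the expert: inverse optimization
through online learning. \emph{ICML}, 2017.

\bibitem{BJKM} A.~Basu, H.~Jiang, P.~Kerger and M.~Molinaro. Information complexity of mixed-integer
convex optimization. \emph{IPCO}, 2023.

\bibitem{BFL} O.~Besbes, Y.~Fonseca and I.~Lobel. Online learning from optimal actions.
\emph{COLT}, 2021.

\bibitem{Cai} Y.~Cai, A.~Gupta, V.~Gupta, G.~Guruganesh, Y.~Jiang, C.~Liaw, A.~Mehta, R.~Paes Leme,
G.~Velegkas and D.~Wang. Efficient online inverse optimization with $O(d)$ regret.
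arXiv:2609.13440, 2026.

\bibitem{CCG} N.~Cesa-Bianchi, A.~Conconi and C.~Gentile. A second-order perceptron algorithm.
\emph{SIAM Journal on Computing}, 2005.

\bibitem{DKS} I.~Diakonikolas, D.~Kane and A.~Stewart. Statistical query lower bounds for robust
estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic
communication complexity. \emph{Journal of Computer and System Sciences}, 2002.

\bibitem{xNES} T.~Glasmachers, T.~Schaul, Y.~Sun, D.~Wierstra and J.~Schmidhuber. Exponential
natural evolution strategies. \emph{GECCO}, 2010.

\bibitem{GGKMPS} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme and
J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms.
arXiv:2106.04819, 2021.

\bibitem{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP.
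\emph{FOCS}, 2017.

\bibitem{Gupta} A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme and D.~Woodruff. Optimal
and efficient online inverse optimization. arXiv:2610.08735, 2026.

\bibitem{KR} B.~Klartag and O.~Regev. Quantum one-way communication can be exponentially stronger
than classical communication. \emph{STOC}, 2011.

\bibitem{LG} T.~Lattimore and A.~Gy\"orgy. A second-order method for stochastic bandit convex
optimisation. \emph{COLT}, 2023.

\bibitem{RATQ} P.~Mayekar and H.~Tyagi. RATQ: a universal fixed-length quantizer for stochastic
optimization. \emph{AISTATS}, 2020.

\bibitem{PLS} R.~Paes Leme and J.~Schneider. Contextual search via intrinsic volumes.
\emph{FOCS}, 2018.

\bibitem{SakaueMMW} S.~Sakaue. Tight regret bound for online inverse linear optimization via
multiscale matrix weights. arXiv:2609.26978, 2026.

\bibitem{SakaueSL} S.~Sakaue. Minimax-optimal small-loss regret in online convex optimization and
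applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

\bibitem{STBO} S.~Sakaue, T.~Tsuchiya, H.~Bao and T.~Oki. Online inverse linear optimization:
efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound.
\emph{NeurIPS}, 2025.

\bibitem{Tyler} D.~Tyler. Statistical analysis for the angular central Gaussian distribution on the
sphere. \emph{Biometrika}, 1987.

\bibitem{Zhou} Z.~Zhou. Online inverse linear optimization with optimal regret rates and quadratic
overhead per round. arXiv:2612.23967, 2026.

\end{thebibliography}

\end{document}
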